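# Random polytopes: A short proof of the May–Smith face formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random polytope in the sense of May and Smith is the solution set, conditioned to be non-empty, of $m>n$ linear inequalities in $\mathbb R^n$. The bounding hyperplanes have an absolutely continuous joint distribution, and the direction of each inequality is set by an independent fair coin. A short, self-contained proof is given of their formula for the expected number of faces of each dimension, and of its monotone convergence to the corresponding number for the hypercube. The proof rests on one observation: the probability of feasibility is unchanged if each coin, instead of choosing between $\le$ and $\ge$, chooses between imposing equality and deleting the constraint. After this exchange, feasibility is decided by counting equations.

*Key words:* Random Polytopes, Linear Inequalities, Expected Face Numbers, Redundant Constraints.

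## 1. Introduction

This paper concerns the average number of vertices, edges and higher faces of a feasible region whose inequality directions are chosen at random. May and Smith [11, Theorem 1] found an exact, distribution-free formula for this average. They showed that it rises, as constraints are added, to the face number of a hypercube. The result was obtained independently by Berenguer; see Adler and Berenguer [1].

There are two reasons for returning to the proof. First, the original argument quotes its essential step, Buck's enumeration [4] of the faces in a partition of space by hyperplanes. We show that the partition need not be studied at all: the random inequalities can be exchanged for a random subset of the corresponding equations. Second, the exchange explains the formula. Its binomial coefficients count sets of equations, and its sums stop at $n$ because more than $n$ equations in general position are inconsistent.

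Section 2 fixes the model. Section 3 proves the exchange lemma and records its antecedents. Section 4 reviews the earlier proofs and then derives the full theorem, followed by May and Smith's companion result on redundant constraints.

## 2. A model for random polytopes

As in [11], a *polytope* is an intersection of finitely many closed half-spaces, bounded or not. Let $m>n\ge1$. Random vectors $p^1,\dots,p^m\in\mathbb R^n$ determine the hyperplanes

$$H_j=\{x\in\mathbb R^n: p^j\cdot x=\|p^j\|^2\},\qquad j=1,\dots,m.$$

Let $A_j$ be one of the two closed half-spaces $H_j^+,H_j^-$ bounded by $H_j$, and put $P=A_1\cap\dots\cap A_m$.

**Assumptions on the distribution**

(a) The law of $p=(p^1,\dots,p^m)$ has a density on $\mathbb R^{nm}$.

(b) The $m$ half-spaces are chosen by fair coins, independent of one another and of $p$.

Let $X_k$ be the number of $k$-dimensional faces of $P$, with $X_k=0$ when $P$ is empty. The quantity to be computed is

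$$E_k(m)=\mathbb E[X_k\mid P\ne\emptyset].$$

For $U\subseteq\{1,\dots,m\}$ write $H_U=\bigcap_{j\in U}H_j$, with $H_\emptyset=\mathbb R^n$. For a convex set $C$, let $\chi(C)$ be $1$ if $C$ is non-empty and $0$ otherwise. We need two standard consequences of (a), both also used in [11], and include their verification.

*The hyperplanes are in general position.* With probability one, any $n$ of the vectors $p^j$ are linearly independent, and so are any $n+1$ of the vectors $(p^j,\|p^j\|^2)$. Indeed, the relevant determinants are non-zero polynomials in $p$, as the choices $e_1,\dots,e_n$ and $e_1,\dots,e_n,-e_1$ of unit coordinate vectors show. They therefore vanish only on a null set, which we discard. Thus

$$H_U\neq\emptyset\quad\text{if and only if}\quad |U|\le n, \tag{1}$$

and in that case $\dim H_U=n-|U|$.

*The polytope is simple.* The faces of $P$ are, as usual, the non-empty sets $P\cap H_T$ obtained by turning some of the inequalities into equations. At any point of such a face the binding constraints have independent normals. A small displacement therefore gives a point of $P$ at which exactly the constraints in $T$ are binding. Hence the face determines $T$. It also contains a neighborhood of this point in $H_T$, so its dimension is $n-|T|$. Consequently

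$$X_k=\sum_{|T|=n-k}\chi(P\cap H_T). \tag{2}$$

In particular, $X_n=\chi(P)$.

## 3. Exchange of random constraints

The lemma of this section has several antecedents. Identity (3) below is the additivity of the Euler characteristic on convex sets (see Klain and Rota [9]), and the same fact underlies the classical recurrence for the regions of a partition. As a counting statement, the lemma follows from Lawrence's theory of lopsided sets [10], as developed by Bandelt, Chepoi, Dress and Koolen [2, 3]. In that theory our exchange step is called down-shifting, and Moran [13, Section 8.4] used the theory to count regions. McDiarmid [12] compared random orientations of a graph with random subgraphs by a similar exchange, one edge at a time. We therefore do not claim the statement as new. The point is that it has a direct proof of a few lines, and that it yields all the face numbers at once.

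**Lemma.** *Fix hyperplanes $H_1,\dots,H_m$, and let $P=A_1\cap\dots\cap A_m$ be obtained by choosing a closed side of each with independent fair coins. Let $S$ be a uniformly random subset of $\{1,\dots,m\}$. Then, for every convex set $K$,*

$$\Pr(K\cap P\ne\emptyset)=\Pr(K\cap H_S\ne\emptyset).$$

**Proof.** A convex set $C$ meets at least one of $H_j^+,H_j^-$ exactly when it is non-empty. It meets both exactly when it meets $H_j$, because a segment joining the two sides contains a point of $H_j$. Hence

$$\chi(C\cap H_j^+)+\chi(C\cap H_j^-)=\chi(C)+\chi(C\cap H_j). \tag{3}$$

Using new independent fair coins, let $B_j$ be either $H_j$ or $\mathbb R^n$. In the intersection $K\cap A_1\cap\dots\cap A_m$, replace $A_j$ by $B_j$ for $j=1,\dots,m$ in turn. No step changes the probability that the intersection is non-empty: condition on the other $m-1$ random sets, and apply (3) to their intersection $C$ with $K$. The final intersection is $K\cap H_S$, where $S=\{j:B_j=H_j\}$ is uniformly distributed. ∎

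## 4. Expected face numbers of random polytopes

May and Smith [11] and Adler and Berenguer [1] obtained the expected face numbers from the enumeration of hyperplane partitions. Cover and Efron [5] had treated random cones in the same spirit. Donoho and Tanner [6] and Kabluchko [7] computed expected face numbers of cones one candidate face at a time, as we do through (2), taking the probability for each candidate from Wendel's theorem [14]. That theorem is itself a count of regions. Kabluchko and Tarasov [8] recently reproved it without partitions, by deforming the data and showing that the count survives each degenerate position.

The shortest complete proof of Theorem 1 that we know from earlier work has four steps.

1. Derive a recurrence in $m$ and $n$ for the number of regions, checking that general position passes to the partition induced on a hyperplane.
2. Solve the recurrence.
3. Apply the solution inside every $k$-dimensional intersection and rearrange the binomial coefficients, which gives Buck's formula.
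4. Double count the incidences between faces and regions.

The first two steps can be replaced by assigning to each region its lowest vertex, but regions with no lowest point then need a further argument. In the proof below, one application of the lemma takes the place of all four steps.

**Theorem 1** (May and Smith). *Under assumptions (a) and (b), for $m>n$ and $k=0,1,\dots,n$,*

$$E_k(m)=2^{n-k}\sum_{i=n-k}^{n}\binom{i}{n-k}\binom mi\Bigg/\sum_{i=0}^{n}\binom mi .$$

*For fixed $n$ and $k$,*

$$E_k(m)\le E_k(m+1)\le 2^{n-k}\binom{n}{n-k},\qquad \lim_{m\to\infty}E_k(m)=2^{n-k}\binom{n}{n-k},$$

*and both inequalities are strict when $k<n$.*

**Proof.** Put $d=n-k$ and condition on $p$. Let $T$ be a set of $d$ constraints. The lemma with $K=H_T$, followed by (1), gives

$$\Pr(P\cap H_T\ne\emptyset)=\Pr(|S\cup T|\le n)=2^{d-m}\,\#\{U\supseteq T:|U|\le n\}, \tag{4}$$

since each $U\supseteq T$ equals $S\cup T$ for exactly $2^d$ sets $S$. Now sum over $T$. A set $U$ of size $i$ is counted $\binom id$ times, so (2) yields

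$$\mathbb E X_k=2^{-m}\sum_{i=0}^n w_i g_i,\qquad\text{where}\quad w_i=\binom mi,\quad g_i=2^d\binom id .$$

The case $k=n$ reads $\Pr(P\ne\emptyset)=2^{-m}\sum_{i=0}^n w_i$. Neither value depends on $p$, so both hold unconditionally. Their quotient is the stated formula,

$$E_k(m)=\sum_{i=0}^n w_ig_i\Bigg/\sum_{i=0}^n w_i. \tag{5}$$

This is a weighted average of $g_0\le g_1\le\dots\le g_n$. It is therefore at most $g_n$. It tends to $g_n$ as $m\to\infty$, because $w_i/w_n\to0$ for $i<n$.

Passing from $m$ to $m+1$ multiplies $w_i$ by $r_i=(m+1)/(m+1-i)$, which increases strictly with $i$. Weight thus moves toward the larger values. Explicitly, Chebyshev's pairing of terms gives

$$E_k(m+1)-E_k(m)=\frac{\sum_{i<j}w_iw_j(r_j-r_i)(g_j-g_i)}{\bigl(\sum_i w_i\bigr)\bigl(\sum_i w_ir_i\bigr)}\ge0,$$

with all indices running from $0$ to $n$. If $k<n$, then $g_0=0<g_n$ and the term $(i,j)=(0,n)$ is positive. The sequence then increases strictly, and so stays strictly below its limit. ∎

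Monotonicity is argued term by term in [11]. We have compared pairs of terms because the individual terms of (5) need not increase. For $n=2$ and $k=1$, as $m$ goes from $3$ to $4$, the term $i=1$ falls from $6/7$ to $8/11$, although the total rises from $18/7$ to $32/11$.

Formula (5) also accounts for the hypercube. The number $g_i$ counts the $k$-dimensional faces of $[0,1]^i\times\mathbb R^{n-i}$. So the random polytope has the same expected face numbers as $[0,1]^I\times\mathbb R^{n-I}$, where $I$ is the number of heads in $m$ fair tosses, conditioned to be at most $n$. For large $m$, the value $I=n$ is nearly certain. In the example $n=7$, $m=19$ of [11] it has probability $50388/94184$. Multiplying by $2^7$ recovers the tabulated mean of $68.48$ vertices.

Call a constraint *redundant* if deleting it leaves $P$ unchanged. The second theorem of [11] comes from the case $d=1$ of the same calculation.

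**Theorem 2** (May and Smith). *Assume (a) and (b), let $m>n$, and condition on $P\neq\emptyset$. Each constraint is redundant with probability*

$$\pi_m=1-2\sum_{i=0}^{n-1}\binom{m-1}{i}\Bigg/\sum_{i=0}^n\binom mi ,$$

*and the expected number of non-redundant constraints is $C_n(m)=m(1-\pi_m)$. For fixed $n$, $\pi_m\to1$ and $C_n(m)\to2n$ as $m\to\infty$.*

**Proof.** For non-empty $P$, constraint $j$ is non-redundant exactly when $P$ meets $H_j$. Indeed, if deleting it admits a new point, the segment from that point to a point of $P$ meets $P\cap H_j$. Conversely, if $P$ meets $H_j$, then Section 2 provides a point of $P$ at which only constraint $j$ is binding. A short step from there across $H_j$ violates that constraint alone.

Dividing (4), with $T=\{j\}$, by $\Pr(P\ne\emptyset)$ now gives $1-\pi_m$. Summing over $j$ and using (2), we get $C_n(m)=m(1-\pi_m)=E_{n-1}(m)$. This tends to $2n$ by Theorem 1, and hence $\pi_m\to1$. ∎

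## 5. Conclusions

We have proved the theorem of May and Smith, under its original assumptions, in two stages. First, by convexity alone, a randomly directed inequality has the same effect on the probability of feasibility as an equation imposed with probability one half. The expected face numbers then follow by counting sets of at most $n$ equations, with no enumeration of a partition, no induction on the dimension and no recurrence to solve. Second, the resulting formula is a weighted average whose weights move toward its last term as $m$ grows. This gives the hypercube bound, the limit and the monotonicity.
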